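# The sharp tolerance to nonlinear coupling of inertial primal-dual dynamics with Hessian-driven damping and Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the convergence results of Sun, He and Long for an extrapolated second-order primal-dual system extend beyond bilinear saddle point problems. We consider finite-dimensional convex-concave functions that have a saddle point and whose diagonal Hessian blocks are bounded by $M$. Their mixed Hessians lie in a compact convex set of matrices with a common kernel and range, whose pseudoinverses are at most $\Delta$ apart. Let $\Gamma_\infty$ be the limit of the product of the Hessian damping and extrapolation coefficients; it is infinite for the original system. If $\Delta<2\min\{1/M,\Gamma_\infty\}$, every global trajectory converges to a saddle point, and the original gap rates and minimal norm selection persist. If the opposite strict inequality holds and each player has at least two variables, the class contains a strongly convex-concave problem for which an open set of trajectories tends to infinity. Finally, for the original system, every nonzero noninvertible coupling matrix admits arbitrarily small nonlinear perturbations, with uniformly bounded curvature, that cause divergence.

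**AMS classification.** 34D05; 37N40; 90C25; 90C47.

## 1. Introduction

Second-order dynamical systems are continuous-time models of accelerated optimization methods. For minimizing a smooth convex function $f$, a representative model is
$$
\ddot x+\frac{\alpha}{t}\dot x+\gamma\nabla^2f(x)\dot x+\nabla f(x)+\epsilon(t)x=0 .
$$
Su et al. [1] relate the damping $\alpha/t$ to Nesterov's method. The Hessian-driven term goes back to Alvarez et al. [2], and Boţ et al. [3] combine it with the Tikhonov term in order to select the minimal norm solution.

For the convex-concave saddle point problem
$$
\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\mathcal L(x,y),\tag{1}
$$
much of the corresponding theory assumes a bilinear coupling, $\mathcal L(x,y)=f(x)+\langle Kx,y\rangle-g(y)$. In the systems of Zeng et al. [4] and He et al. [5], each player evaluates its gradient at an extrapolated position of the opponent. Sun, He and Long [6] add Hessian-driven damping and Tikhonov regularization. Put $z=(x,y)$, $\mathcal L_t=\mathcal L+\frac{c}{2t^p}(\|x\|^2-\|y\|^2)$ and
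$$
G(t)=\Big(\nabla_x\mathcal L_t\big(x,y+\theta(t)\dot y\big),\ -\nabla_y\mathcal L_t\big(x+\theta(t)\dot x,y\big)\Big).
$$
Their system is the case $r=0$, $\gamma>0$ of
$$
\ddot z(t)+\frac{\alpha}{t^q}\dot z(t)+\frac{\gamma}{t^r}\dot G(t)+t^sG(t)=0,\qquad t\ge t_0>0,\tag{2}
$$
with
$$
\theta(t)=\frac{t^{2q+s}-2\gamma qt^{2q-1}+\gamma t^q}{(\alpha-1)(t^{q+s}-\gamma qt^{q-1})},\qquad t_0^{s+1}>\gamma q.\tag{3}
$$
For bilinear couplings they prove an $\mathcal O(t^{-2q-s})$ bound on the primal-dual gap when the regularization decays fast. When it decays slowly, they prove convergence to the minimal norm saddle point.

Later work on such systems, including [7, 8, 9], keeps the bilinear assumption. Nonlinear couplings have been treated by changing the dynamics. Boţ et al. [10] and Li and Xiao [11] differentiate the whole saddle operator at the current point, with a growing coefficient. He [12] extrapolates nonlinear constraints along their tangents. These results do not say how much nonlinearity the system (2) itself can bear.

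We answer this question with a sharp threshold. It involves a bound $M$ on the curvature in each variable, the oscillation $\Delta$ of the pseudoinverse of the mixed Hessian (Definition 2.1), and
$$
\Gamma_\infty:=\lim_{t\to\infty}\gamma t^{-r}\theta(t)\in[0,+\infty].
$$
The parameter $r$ is included to measure how much Hessian-driven damping is needed. Our contributions are as follows.

1. Suppose that the convex hull of the mixed Hessians has a fixed kernel and range, in the sense of Definition 2.1, and that
$$
\Delta<2\min\{1/M,\ \Gamma_\infty\}.\tag{4}
$$
Then every global trajectory converges, and the gap estimates and minimal norm selection of [6] persist (Theorem 3.3). Strong convexity is not required. For the system of [6], condition (4) reads $M\Delta<2$.

2. Both bounds in (4) are optimal when $n,m\ge2$. If the opposite strict inequality holds, an open set of trajectories can diverge, even for a strongly convex-concave problem (Theorem 4.3). In particular, without Hessian-driven damping the tolerance is zero.

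3. The assumption on the kernel and range cannot be dropped (Theorem 5.1). As a result, the system of [6] withstands all sufficiently small perturbations of a coupling $K\neq0$, at every fixed level of curvature, if and only if $K$ is invertible (Corollary 5.2).

Section 2 introduces the problem class and a change of time. Section 3 proves convergence below the threshold, and Section 4 proves divergence above it. Section 5 treats perturbations of a given bilinear coupling.

## 2. Preliminaries

Throughout, $\alpha>1$, $0<q<1$, $s,c,p>0$ and $\gamma,r\ge0$. We allow any extrapolation coefficient $\theta\in C^2([t_0,\infty))$ such that, for some $\iota>0$,
$$
\theta(t)=t^q\big(\vartheta+\theta_1(t)\big),\qquad \vartheta>1/\alpha,\qquad \theta_1^{(j)}(t)=\mathcal O(t^{-j-\iota})\quad(j=0,1,2).
$$
The function (3) has this form with $\vartheta=1/(\alpha-1)$. For $\gamma>0$, the limit $\Gamma_\infty$ equals $+\infty$, $\gamma\vartheta$ or $0$ according as $r<q$, $r=q$ or $r>q$. A global solution is a $C^2$ map on $[t_0,\infty)$ that satisfies (2).

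Norms are Euclidean or the associated operator norms. We write $K^*$ for the adjoint and $K^\dagger$ for the Moore–Penrose pseudoinverse. The set $\Omega$ of saddle points of $\mathcal L$ is closed and convex. Let $K(z)=D_x\nabla_y\mathcal L(z)\in\mathbb R^{m\times n}$ be the mixed Hessian, and let $\mathcal K$ be the closed convex hull of $\{K(z):z\in\mathbb R^{n+m}\}$.

**Definition 2.1.** For $M>0$ and $\Delta\ge0$, the class $\mathcal F(M,\Delta)$ consists of the $C^2$ functions $\mathcal L$ with $\Omega\ne\emptyset$ such that:

- (H1) $0\preceq\nabla^2_{xx}\mathcal L\preceq MI$ and $0\preceq-\nabla^2_{yy}\mathcal L\preceq MI$;
- (H2) $\mathcal K$ is bounded, and all its members have the same kernel and the same range;
- (H3) $\|K_1^\dagger-K_2^\dagger\|\le\Delta$ for all $K_1,K_2\in\mathcal K$.

A bilinear problem with a saddle point and $M$-smooth convex $C^2$ functions $f,g$ belongs to $\mathcal F(M,0)$, whatever $K$ is.

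**Example 2.2.** Let $X=\langle v_1,x\rangle$ and $Y=\langle v_2,y\rangle$ for unit vectors $v_1,v_2$, and let $0\le\beta<1$. The function
$$
\mathcal L=X^2+XY-Y^2+\beta\sin X\sin Y
$$
is a nonlinear version of [6, Example 5.1], with $\Omega=\{X=Y=0\}$. It belongs to $\mathcal F\big(2+\beta,\,2\beta/(1-\beta^2)\big)$. Here $M\Delta<2$ means $\beta<(\sqrt3-1)/2$.

For large $t$ we use the time $\tau$ defined by $d\tau=dt/\theta(t)$, so that $\tau\sim t^{1-q}/(\vartheta(1-q))$. Primes denote derivatives in $\tau$. With $u=z'=\theta\dot z$, system (2) becomes
$$
u'+bu+\Gamma G'+\Lambda G=0,\qquad G=G_0(z,u)+\epsilon z,\tag{5}
$$
where $G_0(z,u)=\big(\nabla_x\mathcal L(x,y+u_y),-\nabla_y\mathcal L(x+u_x,y)\big)$ and
$$
b=\alpha t^{-q}\theta-\dot\theta,\qquad\Gamma=\gamma t^{-r}\theta,\qquad\Lambda=t^s\theta^2,\qquad\epsilon=ct^{-p}.
$$
Set $k=b-1$ and $\lambda=\Lambda-\Gamma'$. The assumptions on $\theta$ give
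$$
k\to\alpha\vartheta-1>0,\qquad\int^\infty|k'|\,d\tau<\infty,\qquad\lambda\sim\Lambda\sim\vartheta^2t^{2q+s},\qquad\frac{\Lambda}{1+\Gamma}\to\infty.\tag{6}
$$
Moreover, the logarithmic $\tau$-derivatives of $\lambda$, $\Lambda$, $1+\Gamma$ and $\epsilon$ are $\mathcal O(t^{q-1})$, so they tend to zero. Below, estimates are meant for large $\tau$, and $C$ denotes constants independent of $\tau$.

Under (H2), let $\Pi$ be the orthogonal projector onto $\mathcal R=\operatorname{ran}K^*\times\operatorname{ran}K$, where $K$ is any member of $\mathcal K$. For $K_1,K_2\in\mathcal K$, define
$$
S(K_1,K_2)(\zeta_x,\zeta_y)=(K_1^*\zeta_y,\,-K_2\zeta_x).
$$

**Lemma 2.3.** *Let $\mathcal L\in\mathcal F(M,\Delta)$.*

(i) *Each $S=S(K_1,K_2)$ satisfies $S=\Pi S\Pi$ and is invertible on $\mathcal R$. The norms of $S$ and $S^\dagger$ are uniformly bounded, and for all $\zeta$,*
$$
\langle S^\dagger\zeta,\zeta\rangle\ge-\tfrac\Delta2\|\zeta\|^2,\qquad\langle S\zeta,\zeta\rangle\ge-\tfrac\Delta2\|S\zeta\|^2.\tag{7}
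$$

(ii) *Let $z^*\in\Omega$, $w=z-z^*$ and $V(z)=\mathcal L(x,y^*)-\mathcal L(x^*,y)$. Then*
$$
0\le V\le\langle\nabla V,w\rangle,\qquad\|\nabla V\|^2\le M\langle\nabla V,w\rangle,\qquad\|\nabla V\|^2\le2MV.\tag{8}
$$
*For every $(z,u)$ there are $K_1,K_2\in\mathcal K$ such that $\bar S=S(K_1,K_2)$ satisfies*
$$
G_0(z,u)=\nabla V(z)+\bar S(w+u).\tag{9}
$$

(iii) *Along a solution, $G'=Su'+h$, where $S=S\big(K(x,y+u_y),K(x+u_x,y)\big)$ and $\|h\|\le C(\|u\|+\epsilon\|z\|)$.*

*Proof.* (i) By (H2), $S^\dagger\zeta=(-K_2^\dagger\zeta_y,(K_1^\dagger)^*\zeta_x)$. This is uniformly bounded by (H3), and
$$
\langle S^\dagger\zeta,\zeta\rangle=\langle(K_1^\dagger-K_2^\dagger)\zeta_y,\zeta_x\rangle\ge-\Delta\|\zeta_x\|\|\zeta_y\|.
$$
This proves the first inequality in (7). Applying it to $S\zeta$ gives the second.

(ii) The function $V$ is convex, has an $M$-Lipschitz gradient, and attains its minimum $0$ at $z^*$. Thus (8) consists of standard inequalities [13, Theorem 2.1.5]. For (9), take $K_1$ to be the mean of the mixed Hessian on the segment from $(x,y^*)$ to $(x,y+u_y)$. Take $K_2$ to be its mean on the segment from $(x^*,y)$ to $(x+u_x,y)$.

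(iii) By the chain rule, $h=D_zG_0\,u+\epsilon u+\epsilon'z$. The Hessian of $\mathcal L$ is bounded and $|\epsilon'|\le C\epsilon$. ∎

## 3. Fast convergence of the values and convergence of the trajectory

In this section, $\mathcal L\in\mathcal F(M,\Delta)$, condition (4) holds, and $z$ is a global solution of (2). For $z^*\in\Omega$ we keep the notation of Lemma 2.3 and put $R=\Pi G$. Define $\mathcal E=\mathcal E_1+\mathcal E_2+\mathcal E_3$ by
$$
\mathcal E_1=\lambda V+\frac{\lambda\epsilon}2\|w\|^2,\qquad
\mathcal E_2=\frac12\|w+u+\Gamma G\|^2+\frac k2\|w\|^2,\qquad
\mathcal E_3=\kappa\Lambda(1+\Gamma)\|R\|^2,
$$
where $\kappa>0$ will be chosen below. Set also
$$
\hat{\mathcal E}=\mathcal E+\lambda\epsilon\langle z^*,w\rangle,\qquad
\mathcal D=\lambda V+\lambda\epsilon\|w\|^2+\|u\|^2+\lambda\Gamma\|G\|^2+\Lambda^2\|R\|^2.
$$
By (6),
$$
\tfrac12(k+\lambda\epsilon)\|w\|^2\le\mathcal E\le C(\mathcal D+\|w\|^2).\tag{10}
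$$
The terms $\mathcal E_1$ and $\mathcal E_2$ are adapted from [6]. The term $\mathcal E_3$ controls a fast variable, in the manner of the composite Lyapunov functions of singular perturbation theory [14]. It allows the two bounds in (4) to be imposed separately.

**Lemma 3.1.** *There are $\kappa,c_0>0$ such that, for large $\tau$,*
$$
\hat{\mathcal E}'\le-c_0\mathcal D-\lambda\epsilon\langle z^*,w\rangle+o(\lambda\epsilon)+\tfrac12|k'|\,\|w\|^2.\tag{11}
$$

*Proof.* By (5), $(w+u+\Gamma G)'=-ku-\lambda G$. Hence
$$
\mathcal E_2'=-k\|u\|^2-k\Gamma\langle G,u\rangle-\lambda\Gamma\|G\|^2-\lambda\langle G,w+u\rangle+\tfrac12k'\|w\|^2.
$$
Since $k\Gamma\le\lambda$, the first three terms add up to at most $-\frac k2\|u\|^2-\frac12\lambda\Gamma\|G\|^2$.

Write $\hat w=w+u$ and $N=\frac12\|w\|^2+\langle z^*,w\rangle$, so that $N'=\langle z,u\rangle$. By (9),
$$
\langle G,\hat w\rangle=V'+\epsilon N'+\langle\nabla V,w\rangle+\langle\bar S\hat w,\hat w\rangle+\epsilon\|w\|^2+\epsilon\langle z^*,w\rangle.
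$$
As $\hat{\mathcal E}-\mathcal E_3=\lambda V+\lambda\epsilon N+\mathcal E_2$, we obtain
$$
\begin{aligned}
(\hat{\mathcal E}-\mathcal E_3)'\le{}&-\tfrac k2\|u\|^2-\tfrac12\lambda\Gamma\|G\|^2-\lambda\epsilon\|w\|^2-\lambda\epsilon\langle z^*,w\rangle+\tfrac12k'\|w\|^2\\
&-\lambda\big(\langle\nabla V,w\rangle+\langle\bar S\hat w,\hat w\rangle\big)+\lambda'V+(\lambda\epsilon)'N.
\end{aligned}\tag{12}
$$

We first use $M\Delta<2$. Choose $a>0$ with $(1+a)M\Delta/2\le1-2a$. Projecting (9) gives
$$
\bar S\hat w=R-\Pi\nabla V-\epsilon\Pi z.\tag{13}
$$
Therefore (7), (8) and Young's inequality yield
$$
-\langle\bar S\hat w,\hat w\rangle\le(1-2a)\langle\nabla V,w\rangle+C\big(\|R\|^2+\epsilon^2\|z\|^2\big).
$$
Since $\lambda'\le a\lambda$ and $(\lambda\epsilon)'=o(\lambda\epsilon)$, the second line of (12) is at most
$$
-a\lambda V+C\lambda\|R\|^2+o(\lambda\epsilon)(1+\|w\|^2).\tag{14}
$$

We next use $\Delta<2\Gamma_\infty$. Lemma 2.3(iii) gives $\Pi u'=S^\dagger(R'-\Pi h)$. Applying $\Pi$ to (5), we get
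$$
TR'=-\Lambda R+j,\qquad T=(\Gamma I+S^\dagger)|_{\mathcal R},\qquad\|j\|\le C(\|u\|+\epsilon\|z\|).
$$
By (7), for $\zeta\in\mathcal R$,
$$
\langle T\zeta,\zeta\rangle\ge(\Gamma-\tfrac\Delta2)\|\zeta\|^2\ge C^{-1}(1+\Gamma)\|\zeta\|^2,
$$
while $\|T\|\le C(1+\Gamma)$. It follows that $\|T^{-1}\|\le C/(1+\Gamma)$ and $\langle T^{-1}R,R\rangle\ge c_1\|R\|^2/(1+\Gamma)$ for some $c_1>0$. Consequently,
$$
\begin{aligned}
\big(\Lambda(1+\Gamma)\|R\|^2\big)'&\le-2c_1\Lambda^2\|R\|^2+C\Lambda\|R\|\|j\|+o\big(\Lambda(1+\Gamma)\big)\|R\|^2\\
&\le-c_1\Lambda^2\|R\|^2+C_1\big(\|u\|^2+\epsilon^2\|z\|^2\big).
\end{aligned}\tag{15}
$$

Choose $\kappa$ so that $\kappa C_1\le k/4$ for large $\tau$, and add $\kappa$ times (15) to (12). The term $C\lambda\|R\|^2$ in (14) is absorbed by $-\kappa c_1\Lambda^2\|R\|^2$. The terms $o(\lambda\epsilon)\|w\|^2$ are absorbed by $-\lambda\epsilon\|w\|^2$. This gives (11). ∎

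**Lemma 3.2.** *If $z$ is bounded, $V\to0$ and $R\to0$, then every cluster point of $z$ belongs to $\Omega$.*

*Proof.* By (8), $\nabla V\to0$. Then (13) and Lemma 2.3(i) give $(\Pi w)'+\Pi w=\Pi\hat w\to0$, and hence $\Pi w\to0$. Formula (9) with $u=0$ now shows that $G_0(z,0)\to0$. The zeros of $G_0(\cdot,0)$ are the saddle points. ∎

**Theorem 3.3.** *Let $\mathcal L\in\mathcal F(M,\Delta)$ with $\Delta<2\min\{1/M,\Gamma_\infty\}$. Then every global solution of (2) converges to a saddle point. Moreover:*

(i) *If $p>1+q+s$, then for every $(x^*,y^*)\in\Omega$,*
$$
\mathcal L(x(t),y^*)-\mathcal L(x^*,y(t))=\mathcal O(t^{-2q-s}),\qquad\|\dot z(t)+\gamma t^{-r}G(t)\|=\mathcal O(t^{-q}),
$$
$$
\int_{t_0}^\infty t^q\|\dot z(t)\|^2dt<\infty,\qquad\int_{t_0}^\infty t^{2q+s-r}\|G(t)\|^2dt<\infty.
$$

(ii) *If $p\le1+q+s$, the limit is $(\bar x^*,\bar y^*)=\operatorname{Proj}_\Omega0$, and*
$$
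\mathcal L(x(t),\bar y^*)-\mathcal L(\bar x^*,y(t))=o\big(t^{-\min\{p,\,2q+s\}}\big).
$$

*Proof.* By (6), $\int^\infty\lambda\epsilon\,d\tau$ is finite exactly when $p>1+q+s$.

**Case I: $p>1+q+s$.** Here $\lambda\epsilon\to0$, so (10) gives $\hat{\mathcal E}+1\ge\frac12(\mathcal E+1)$. Lemma 3.1 yields
$$
\hat{\mathcal E}'+c_0\mathcal D\le C(\lambda\epsilon+|k'|)(\hat{\mathcal E}+1).
$$
The coefficient on the right is integrable. By Gronwall's lemma, $\mathcal E$ is bounded, $\int^\infty\mathcal D\,d\tau<\infty$, and $\hat{\mathcal E}$ has a finite limit. So does $\mathcal E=\hat{\mathcal E}+o(1)$. Returning to the time $t$ gives the four estimates in (i); note that (4) forces $\gamma>0$.

Boundedness of $\mathcal E$ also implies the hypotheses of Lemma 3.2. Choose $\tau_j\to\infty$ with $z(\tau_j)\to\bar z\in\Omega$, and apply the preceding argument with $z^*=\bar z$. Since $\|u\|^2\le\mathcal D$ is integrable, $w\to0$ uniformly on the intervals $[\tau_j,\tau_j+1]$. By (10), $\int_{\tau_j}^{\tau_j+1}\mathcal E\,d\tau\to0$. The limit of $\mathcal E$ is therefore zero, and $z\to\bar z$.

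**Case II: $p\le1+q+s$.** Take $z^*=\operatorname{Proj}_\Omega0$ and set
$$
\rho=1+\lambda\epsilon,\qquad\nu=\lambda\epsilon/\rho,\qquad F=\hat{\mathcal E}/\rho,\qquad\omega=\max\{0,-\langle z^*,w\rangle\}.
$$
Then $0<\nu<1$, $\int^\infty\nu\,d\tau=\infty$ and $\rho'/\rho=o(\nu)$. We have $F=\mathcal E/\rho+\nu\langle z^*,w\rangle$. By (10), $F$ is bounded below and
$$
\|w\|^2+\mathcal E/\rho\le C(1+|F|).
$$
Also by (10), $c_0\mathcal D\ge c_2\nu\mathcal E$ for some $c_2\in(0,1]$. Dividing (11) by $\rho$, we obtain
$$
\begin{aligned}
F'&\le-c_2\nu F-\nu(1-c_2\nu)\langle z^*,w\rangle+\big(o(\nu)+C|k'|\big)(1+|F|)\\
&\le-c_2\nu F+\nu\omega+\big(o(\nu)+C|k'|\big)(1+|F|).
\end{aligned}\tag{16}
$$
Since $\omega\le C(1+|F|)^{1/2}$, we have $F'\le C|k'|F$ whenever $F$ exceeds a fixed constant. Thus $F$ is bounded.

It follows that $z$ is bounded and $\mathcal E=\mathcal O(\rho)$. As $\rho/\lambda\to0$, both $V$ and $R$ tend to zero. By Lemma 3.2, every cluster point $\bar z$ lies in $\Omega$, and so satisfies $\langle z^*,\bar z-z^*\rangle\ge0$. Hence $\omega\to0$, and (16) becomes
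$$
F'\le-c_2\nu F+o(\nu)+C|k'|.
$$
Since $k'$ is integrable and $\nu$ is not, integration gives $\limsup F\le0$. Therefore $0\le\mathcal E/\rho\le F+\omega$ implies $\mathcal E/\rho\to0$. We conclude that $w\to0$ and $V=o(\rho/\lambda)=o(\epsilon+1/\lambda)$. ∎

**Remark 1.** Under (4), global solutions exist for all initial data when $t_0$ is large. Indeed, (5) reads $(I+\Gamma S)u'=-bu-\Gamma h-\Lambda G$. The operator $I+\Gamma S$ equals $ST$ on $\mathcal R$ and the identity on $\mathcal R^\perp$, so its inverse is bounded. Thus (5) is an explicit differential equation with a continuous right-hand side of linear growth.

**Remark 2.** For $r=0$, part (i) gives all the conclusions of [6, Theorem 3.1] on $\mathcal F(M,\Delta)$. Part (ii) gives the convergence assertion of [6, Theorem 4.2] and the gap bounds of [6, Corollary 4.3]. Unlike [6], we assume bounded curvature, and we do not estimate the distance to the Tikhonov path. The last step of Case II follows a familiar argument for Tikhonov flows; see [11, 15].

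## 4. Divergence above the threshold

The primal equation sees the mixed Hessian at $(x,y+u_y)$, while the dual equation sees it at $(x+u_x,y)$. We place these points in two regions where the coupling is bilinear, with different matrices. The system then behaves like a primal-dual method with a mismatched adjoint. Lorenz and Schneppe [16] study such a mismatch for the Chambolle–Pock method, where strong convexity compensates for it. Here the mismatch is created by a single smooth function, and large curvature is harmful.

Fix a smooth $\chi:\mathbb R\to[-1,1]$ equal to $-1$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For $\ell\ge1$ and an orthogonal matrix $J$, define
$$
\Psi_\ell(x,y)=\chi\Big(\frac1\ell\log\frac{1+\|y\|^2}{1+\|x\|^2}\Big)\langle Jx,y\rangle,\qquad L_\ell=2\exp(\ell/2).
$$

**Lemma 4.1.** *The Hessian of $\Psi_\ell$ is bounded, $\nabla\Psi_\ell(0)=0$, and $\|D_x\nabla_y\Psi_\ell\|\le1+C_\chi/\ell$ with $C_\chi$ independent of $\ell$. Moreover:*

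- *$\Psi_\ell=\langle Jx,y\rangle$ near every point with $\|y\|\ge L_\ell\max\{1,\|x\|\}$;*
- *$\Psi_\ell=-\langle Jx,y\rangle$ near every point with $\|x\|\ge L_\ell\max\{1,\|y\|\}$.*

*Proof.* Let $\varphi$ be the first factor of $\Psi_\ell$, and put $[x]=(1+\|x\|^2)^{1/2}$. Then
$$
\|\nabla_x\varphi\|\le\frac C{\ell[x]},\qquad\|\nabla_y\varphi\|\le\frac C{\ell[y]},\qquad\|D_x\nabla_y\varphi\|\le\frac C{\ell^2[x][y]},\qquad\|\nabla_{xx}^2\varphi\|\le\frac C{[x]^2}.
$$
By the product rule, $D_x\nabla_y\Psi_\ell=\varphi J+\mathcal O(1/\ell)$. The block $\nabla^2_{xx}\Psi_\ell$ is $\mathcal O([y]/[x])$, and it vanishes unless $[y]\le\exp(\ell/2)[x]$. The other diagonal block is treated in the same way. The remaining assertions follow from the definition. ∎

**Lemma 4.2.** *Let $\phi(\tau)\ge1$, $\psi(\tau)=o(\phi(\tau))$ and $0<\beta\le\frac12$. The following holds for all sufficiently large $\tau_0$. If $\|\zeta(\tau_0)\|<\beta$ and*
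$$
\langle\zeta',\zeta\rangle\le-\phi\|\zeta\|^2+\psi\qquad\text{whenever }\|\zeta\|\le\tfrac12,
$$
*then $\|\zeta\|<\beta$ on $[\tau_0,\infty)$ and $\zeta\to0$.*

*Proof.* For each $\beta_1\in(0,\beta]$ and all large $\tau$, we have $(\|\zeta\|^2)'\le-\beta_1^2$ whenever $\beta_1\le\|\zeta\|\le\frac12$. Take $\beta_1=\beta$ for the first claim and $\beta_1\to0$ for the second. ∎

In our applications, $\zeta$ consists of quotients of components of a solution of a linear system. While $\|\zeta\|\le\frac12$, the denominator has a locally bounded logarithmic derivative, so it cannot vanish. All $\mathcal O$ and $o$ terms below are independent of $\tau_0$ and of the solution.

**Theorem 4.3.** *Let $n,m\ge2$, $M>0$ and $\Delta>2\min\{1/M,\Gamma_\infty\}$. There are a $C^\infty$ strongly convex-strongly concave function $\mathcal L\in\mathcal F(M,\Delta)$, a constant $c_3>0$, and a nonempty open set of initial data at $t_0$ whose solutions are global and satisfy*
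$$
\|z(t)\|\ge\exp(c_3t^{1-q})\qquad\text{for all large }t.
$$
*If $\Delta>2\Gamma_\infty$, the exponent $1-q$ can be replaced by $1+q+s$.*

*Proof.* It suffices to treat $n=m=2$, since further variables can be added as uncoupled quadratics. Identify $\mathbb R^2$ with $\mathbb C$, and let $J$ be multiplication by $i$.

**Step 1: the function.** We choose $A\in(0,M)$ and $d\in(0,\Delta/2)$ according to two cases.

- *Case I: $\Delta\le2\Gamma_\infty$.* Then $M\Delta>2$, and we choose $A,d$ with $Ad>1$. Note that $d<\Gamma_\infty$.
- *Case II: $\Delta>2\Gamma_\infty$.* We choose $d>\Gamma_\infty$ and any $A$.

Fix $\ell$ with $d(1+C_\chi/\ell)<\Delta/2$. For small $\sigma>0$, let
$$
\mathcal L(x,y)=\frac A2\big(|x|^2-|y|^2\big)+\sigma\langle x,y\rangle+\sigma^2d\,\Psi_\ell(x,y).\tag{17}
$$
By Lemma 4.1, both $\nabla^2_{xx}\mathcal L$ and $-\nabla^2_{yy}\mathcal L$ equal $AI+\mathcal O(\sigma^2)$ uniformly. Thus $\mathcal L$ is strongly convex-strongly concave, satisfies (H1), and has the unique saddle point $0$.

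Every member of $\mathcal K$ is within $\delta:=\sigma^2d(1+C_\chi/\ell)$ of $\sigma I$. Hence it is invertible, and
$$
\|K_1^{-1}-K_2^{-1}\|\le\frac{2\delta}{(\sigma-\delta)^2}<\Delta
$$
when $\sigma$ is small. So $\mathcal L\in\mathcal F(M,\Delta)$.

The coefficient of $\ddot z$ in (2) is $I+\Gamma S$. Here $S$ is within $\delta\le\sigma/2$ of $\sigma$ times a skew orthogonal matrix. For every real $\Gamma$,
$$
\|(I+\Gamma S)\zeta\|\ge\big(\sqrt{1+\Gamma^2\sigma^2}-|\Gamma|\sigma/2\big)\|\zeta\|\ge\tfrac12\|\zeta\|.
$$
Thus (2) is an explicit equation that is smooth and of linear growth in $(z,\dot z)$. Its flow between any two times in $[t_0,\infty)$ is a homeomorphism. We may therefore prescribe the initial data at an arbitrarily late time $\tau_0$.

**Step 2: a linear system.** Write $\hat x=x+x'$ and $\hat y=y+y'$. As long as
$$
\min\{|\hat x|,|\hat y|\}\ge L_\ell\max\{1,|x|,|y|\},\tag{18}
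$$
Lemma 4.1 gives
$$
G_x=(A+\epsilon)x+\sigma(1-i\sigma d)\hat y,\qquad G_y=(A+\epsilon)y-\sigma(1-i\sigma d)\hat x.\tag{19}
$$
We will find an open set of solutions of the linear system (5), (19) that satisfy (18) for all $\tau\ge\tau_0$. These are then solutions of the nonlinear system.

Put $x_\pm=(x\pm iy)/2$, $G_\pm=(G_x\pm iG_y)/2$ and
$$
\mu=\frac{i}{\sigma(1-i\sigma d)}=\frac{-d+i/\sigma}{1+\sigma^2d^2},\qquad d_\sigma=-\operatorname{Re}\mu.
$$
For small $\sigma$, the number $d_\sigma$ satisfies the same strict inequalities as $d$, and $|\mu|A\ge8L_\ell$. We now fix such a $\sigma$. Equations (19) are equivalent to
$$
\hat x_\pm:=x_\pm+x_\pm'=\pm\mu\big(G_\pm-(A+\epsilon)x_\pm\big).\tag{20}
$$
In particular, $(x_+,G_+,x_-,G_-)$ are linear coordinates on the phase space. Differentiating (20) and substituting in (5) gives
$$
(\Gamma\pm\mu)G_\pm'=-\Lambda G_\pm+\mathcal O(|x_\pm|+|G_\pm|).\tag{21}
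$$
Since $\mu$ is not real, $|\Gamma\pm\mu|$ is comparable to $1+\Gamma$. Also,
$$
\operatorname{Re}\frac1{\Gamma\pm\mu}=\frac{\Gamma\mp d_\sigma}{|\Gamma\pm\mu|^2}.\tag{22}
$$

For the minus sign, (20)–(22) imply
$$
\tfrac12\big(|x_-|^2+|G_-|^2\big)'\le-|x_-|^2+C|x_-||G_-|-\Big(\frac{\Lambda}{C(1+\Gamma)}-C\Big)|G_-|^2\le0.
$$
We require $|x_-|^2+|G_-|^2<1$ at $\tau_0$. Then $|x_-|<1$ and $|\hat x_-|\le C$ at all later times. Recall that $x=x_++x_-$ and $y=-i(x_+-x_-)$.

**Step 3: Case I.** Let $\zeta=G_+/x_+$. For $|\zeta|\le\frac12$, equations (20) and (21) give
$$
\frac{x_+'}{x_+}=-1-\mu(A+\epsilon-\zeta),\qquad\zeta'=-\frac\Lambda{\Gamma+\mu}\zeta+\mathcal O(1).
$$
Since $\Gamma_\infty>d_\sigma$, (22) shows that Lemma 4.2 applies with $\phi$ a positive multiple of $\Lambda/(1+\Gamma)$. Choose $\beta$ small, $\tau_0$ large and $|\zeta(\tau_0)|<\beta$. Then, for $\tau\ge\tau_0$,
$$
\operatorname{Re}\frac{x_+'}{x_+}\ge\frac{Ad_\sigma-1}2>0,\qquad|\hat x_+|\ge\frac{|\mu|A}2|x_+|\ge4L_\ell|x_+|.
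$$
If $|x_+(\tau_0)|$ exceeds a sufficiently large constant, (18) holds for all $\tau\ge\tau_0$. Moreover, $|x_+|$ grows exponentially in $\tau$, which is the asserted growth.

**Step 4: Case II.** Now $\Gamma$ is bounded. Let
$$
\xi_\infty=-\mu(\Gamma_\infty+\mu)\ne0,\qquad\zeta=\frac{\Lambda x_+}{G_+}-\xi_\infty.
$$
For $|\zeta|\le\frac12$, equations (20) and (21) give
$$
\frac{G_+'}{G_+}=-\frac\Lambda{\Gamma+\mu}+\mathcal O(1),\qquad
\zeta'=\Lambda\mu+\frac{\Lambda(\zeta+\xi_\infty)}{\Gamma+\mu}+\mathcal O(1)=\frac\Lambda{\Gamma+\mu}\zeta+o(\Lambda).
$$
Since $\Gamma_\infty<d_\sigma$, (22) gives $\operatorname{Re}(\Gamma+\mu)^{-1}\le-1/C$. Lemma 4.2 therefore applies with $\phi=\Lambda/C$. For $\tau_0$ large and $|\zeta(\tau_0)|<\frac12$, we obtain $\zeta\to0$ and
$$
(\log|G_+|)'\ge\frac\Lambda{2C},\qquad|x_+|=\mathcal O\Big(\frac{|G_+|}\Lambda\Big),\qquad|\hat x_+|\ge\frac{|\mu|}2|G_+|.
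$$
Thus (18) holds for all $\tau\ge\tau_0$ if $|G_+(\tau_0)|$ is large enough. Finally, $|x_+|\sim|\xi_\infty||G_+|/\Lambda$, and $\int^\tau\Lambda$ is comparable to $t^{1+q+s}$. This gives the asserted growth.

In both cases the conditions imposed at $\tau_0$ define a nonempty open set. ∎

**Remark 3.** The tolerance $2/M$ of the system in [6] does not depend on $\alpha,q,s,c,p$ or $\gamma>0$, so tuning these parameters cannot enlarge it. The same tolerance is achieved by the vanishing Hessian coefficient $\gamma t^{-q}$ exactly when $\gamma\vartheta\ge1/M$. It is zero if $r>q$ or $\gamma=0$.

## 5. Perturbations of a bilinear coupling

In this section $r=0$ and $\gamma>0$, as in [6]. Thus $\Gamma\to\infty$ and $\Gamma/\sqrt\Lambda=\gamma t^{-s/2}\to0$. A matrix is called noninvertible if it is nonsquare or singular.

**Theorem 5.1.** *Let $K\ne0$ be noninvertible. There is $M=M(K)$ with the following property. For every $\delta_0>0$, there is a $C^\infty$ strongly convex-strongly concave function $\mathcal L$ satisfying (H1) and $\sup_z\|K(z)-K\|\le\delta_0$, for which a nonempty open set of initial data gives global solutions with*
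$$
\|z(t)\|\ge\exp(c_4t^{1+s/2})\qquad\text{for all large }t.
$$
*Here $c_4>0$ depends on $\mathcal L$.*

*Proof.* System (2) is invariant under separate orthogonal changes of $x$ and $y$. It is also invariant under exchanging the players and replacing $\mathcal L$ by $-\mathcal L$. By the singular value decomposition, it therefore suffices to treat $n=2$, $m=1$ and $K=(\sigma,0)$ with $\sigma>0$. The remaining variables keep their bilinear coupling, receive unit quadratic terms, and decouple.

Use $\Psi_1$ with $J=1$, and note that $L_1<4$. Fix $B>\max\{1,\sup\|\nabla^2\Psi_1\|\}$ and put $A=(B+5)\sigma^2$. For $0<\delta<\min\{1,\sigma/B,\delta_0/B\}$, define
$$
\mathcal L(x,y)=\frac A2x_1^2+\sigma x_1y+\frac B2(\delta^2x_2^2-y^2)+\Psi_1(\delta x_2,y).\tag{23}
$$
This function is strongly convex-strongly concave and satisfies (H1) with $M=\max\{A,2B\}$. Its mixed Hessian is within $B\delta$ of $K$. Any two mixed Hessians satisfy $K_2K_1^*\ge\sigma^2-B^2\delta^2>0$, so
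$$
\det(I+\Gamma S)=1+\Gamma^2K_2K_1^*\ge1.
$$
As in Theorem 4.3, we may prescribe initial data at a late time $\tau_0$.

As long as
$$
|\hat y|\ge4\max\{1,|\delta x_2|\},\qquad|\delta\hat x_2|\ge4\max\{1,|y|\},\tag{24}
$$
the components of $G$ are
$$
G_1=(A+\epsilon)x_1+\sigma\hat y,\qquad G_2=(B\delta^2+\epsilon)x_2+\delta\hat y,\qquad G_3=(B+\epsilon)y-\sigma\hat x_1+\delta\hat x_2.
$$
We study this linear system in the variables $\xi=\sigma x_1-\delta x_2$ and $\eta=\sigma x_2-\delta x_1$. Put $\sigma_*=\sigma^2-\delta^2$, so that $x_1=(\sigma\xi+\delta\eta)/\sigma_*$ and $x_2=(\delta\xi+\sigma\eta)/\sigma_*$. The corresponding combinations of $G_1$ and $G_2$ are
$$
G_\eta=(-\nu_0+\epsilon)\eta+a_1\xi,\qquad
G_\xi=\sigma_*\hat y+\frac{\sigma\delta(A-B\delta^2)}{\sigma_*}\eta+(a_2+\epsilon)\xi,\tag{25}
$$
where $a_1,a_2$ are constants and $\nu_0=\delta^2(A-B\sigma^2)/\sigma_*>0$. Also $G_3=(B+\epsilon)y-\hat\xi$. Thus $\eta$ has negative stiffness, and we show that this mode dominates.

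Let $R=(G_\xi,G_3)$ and $\varrho=\sqrt{\nu_0\Lambda}$. Then
$$
R=S_1(\xi',y')+H(\tau)(\eta,\xi,y),\qquad S_1=\begin{pmatrix}0&\sigma_*\\-1&0\end{pmatrix},\tag{26}
$$
with $H$ and $H'$ bounded. On $\{\eta>0\}$ we use the coordinates $\eta$ and
$$
\zeta=(P-1,W,Z),\qquad P=\frac{\eta'}{\varrho\eta},\qquad W=\frac{\sqrt\varrho}\eta(\xi,y),\qquad Z=\frac R\eta.
$$
Suppose that $\|\zeta\|\le\frac12$. By (26), $(\xi',y')=\mathcal O(\eta)$, and hence
$$
W'=-\varrho PW+\mathcal O(\sqrt\varrho).
$$
By (5) and (25), $\eta''/\eta=\varrho^2(1+o(1))+\mathcal O(\Gamma\varrho)$. Since $\Gamma=o(\varrho)$, this gives
$$
P'=-\varrho(P+1)(P-1)+o(\varrho).
$$
Differentiating (26) and using (5), we obtain $(\Gamma I+S_1^{-1})R'=-\Lambda R+\mathcal O(\varrho\eta)$. For large $\Gamma$, the inverse of $\Gamma I+S_1^{-1}$ has a positive definite symmetric part and norm $\mathcal O(1/\Gamma)$. Therefore
$$
\langle Z',Z\rangle\le-\varrho P\|Z\|^2+\mathcal O(\varrho/\Gamma).
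$$
Together these estimates give $\langle\zeta',\zeta\rangle\le-\frac\varrho2\|\zeta\|^2+o(\varrho)$.

By Lemma 4.2, for small $\beta$ and large $\tau_0$, the condition $\|\zeta\|<\beta$ is preserved. In particular, $\eta'\ge\varrho\eta/2$. From (25),
$$
\frac{\delta x_2}\eta=\frac{\sigma\delta}{\sigma_*}+o(1),\qquad
\frac{\hat y}\eta=-\frac{\sigma\delta}{\sigma_*}\cdot\frac{A-B\delta^2}{\sigma_*}+\mathcal O(\beta)+o(1),
$$
and $(A-B\delta^2)/\sigma_*\ge5$. Moreover, $\hat x_2\ge\varrho\eta/C$ and $y=o(\eta)$. Hence (24) holds for all $\tau\ge\tau_0$ once $\eta(\tau_0)$ is large. These solutions form an open set and solve the nonlinear system. Finally, $\varrho\,d\tau=\sqrt{\nu_0}\,t^{s/2}dt$, which gives the stated growth. ∎

The function (23) satisfies (H1) with $M$ independent of $\delta$, and (H3) with $\Delta=\mathcal O(\delta)$. The members of $\mathcal K$ all have rank one and the same range. Only their kernel varies, so (H2) cannot be replaced by a constant rank assumption.

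For a matrix $K$, let $\delta^*(K,M)$ be the supremum of the numbers $\delta\ge0$ with the following property: every global solution of (2) converges to a saddle point whenever $\mathcal L\in C^2$ has a saddle point, satisfies (H1), and has $\sup_z\|K(z)-K\|\le\delta$.

**Corollary 5.2.** *Let $r=0$ and $\gamma>0$.*

(i) *If $K$ is invertible with least singular value $\sigma$, then $\delta^*(K,M)\ge\sigma^2/(M+2\sigma)$.*

(ii) *For fixed $M$ and $n=m\ge2$, we have $\delta^*(\sigma I,M)\sim\sigma^2/M$ as $\sigma\to0$.*

(iii) *If $K\neq0$ is noninvertible, then $\delta^*(K,M)=0$ for all sufficiently large $M$.*

*Proof.* For $0<\delta\le\sigma^2/(M+2\sigma)$, the matrices within $\delta$ of $K$ are invertible. Their inverses are at most $2\delta/(\sigma-\delta)^2<2/M$ apart, so Theorem 3.3 gives (i).

Fix $\Delta>2/M$. For all small $\sigma$, the mixed Hessian of (17) is within $\sigma^2\Delta/2$ of $\sigma I$. Additional variables can be given quadratic terms and the bilinear coupling $\sigma I$. Hence $\limsup_{\sigma\to0}\delta^*(\sigma I,M)/\sigma^2\le\Delta/2$. Letting $\Delta\downarrow2/M$ and using (i) proves (ii). Part (iii) follows from Theorem 5.1. ∎

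## 6. Conclusion

On the class $\mathcal F(M,\Delta)$ with $n,m\ge2$, the value $\Delta=2\min\{1/M,\Gamma_\infty\}$ separates guaranteed convergence of system (2) from divergence on an open set of initial data. Below this value, the gap estimates and minimal norm selection of [6] extend to nonlinear couplings. Hessian-driven damping is what makes the value positive. For the system of [6], an arbitrarily small variation of the kernel of the mixed Hessian can already destroy convergence.

We have not decided the case of equality in (4), and we do not claim sharpness when one player has a single variable. It would also be of interest to find the exact value of $\delta^*(K,M)$ for a general invertible $K$.
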